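# Banded preconditioners for flipped fractional diffusion matrices: lower bounds, and a gain from breaking the flip symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study banded symmetric positive definite preconditioners for $Y_{\mathbf n}T_{\mathbf n}(f)$, where $Y_{\mathbf n}$ is the exchange matrix and $T_{\mathbf n}(f)$ is the $d$-level Toeplitz matrix of one time step of a one-sided fractional diffusion equation. Suppose that all levels have the same order $\alpha\in(1,2)$ and the same diffusion length of $L$ grid cells, $1\le L\le\min_j n_j$. We show that every centrosymmetric preconditioner of fixed bandwidth leaves a condition number of order at least $L^{\alpha(2-\alpha)/2}$, and that the Laplacian preconditioner used by Mazza and Pestana attains this order. We then construct a preconditioner with the same sparsity pattern which is not centrosymmetric and achieves $O(L^{(\alpha-1)(2-\alpha)})$.

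This smaller exponent is optimal for fixed bandwidth in two settings. The first is $d=1$, among all preconditioners whose own condition number is at most $e^{n/L}/L$. The second is any $d$, with $L$ fixed and $\mathbf n\to\infty$, among uniformly bounded generalized locally Toeplitz sequences whose symbol is nonzero a.e. In the second setting the two exponents also give the worst-case MINRES iteration counts.

## 1. Introduction

A real multilevel Toeplitz matrix $T_{\mathbf n}(f)$ becomes symmetric when it is multiplied by the exchange matrix $Y_{\mathbf n}$, so that MINRES can be applied [13, 14]. In [11], Mazza and Pestana showed that the eigenvalues of $Y_{\mathbf n}T_{\mathbf n}(f)$ are distributed as $\pm|f|$ (see also [4]). They also showed that a positive definite preconditioner with symbol $h(\theta)$, compatible with the flip, changes this distribution to $\pm|f|/h$.

One of their applications is a fractional diffusion equation discretized as in [15]. Up to a scalar factor, its generating function is the case $d=2$ of

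$$
f(\theta)=1+\sum_{j=1}^d\tau_jf_{\alpha_j}(\theta_j),\qquad
f_\alpha(\xi)=-\Big(\frac{2-\alpha}2+\frac\alpha2e^{-\mathrm i\xi}\Big)(1-e^{\mathrm i\xi})^\alpha. \tag{1.1}
$$

Here $1<\alpha_j<2$, and $\tau_j$ is half the time step divided by the $\alpha_j$-th power of the mesh width. We assume $\tau_j\ge1$ throughout and call $L_j=\tau_j^{1/\alpha_j}$ the diffusion length. Example 2 of [11] tests two banded Toeplitz preconditioners, one of which is

$$
P^{2,2}=T_{\mathbf n}\Big(1+\sum_j\tau_j(2-2\cos\theta_j)\Big).
$$

Both are cheap, but their iteration counts grow as the mesh is refined.

In this note we ask how much better a banded preconditioner can be. For a real symmetric positive definite (SPD) matrix $P$, let $\mathcal K(P)$ be the ratio of the largest to the smallest modulus of the eigenvalues of $P^{-1}Y_{\mathbf n}T_{\mathbf n}(f)$. For $\alpha_j=\alpha$, $L_j=L\le n_j$ and fixed bandwidth, our results are as follows.

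1. If $P$ commutes with $Y_{\mathbf n}$, the least possible order of $\mathcal K(P)$ is $L^{\alpha(2-\alpha)/2}$. It is attained by $P^{2,2}$ (Theorems 3.1 and 3.2).
2. Reweighting the entries of $P^{2,2}$ differently on the two halves of the grid gives $\mathcal K(P)=O(L^{(\alpha-1)(2-\alpha)})$ (Theorem 3.2). As $\alpha\to1$ this exponent tends to $0$, whereas the first tends to $1/2$.
3. For fixed $L$ and $\mathbf n\to\infty$, no uniformly bounded banded generalized locally Toeplitz (GLT) sequence with a.e. nonzero symbol has a better exponent, either for $\mathcal K$ or for the worst-case MINRES iteration count (Theorem 3.3).
4. For $d=1$, no banded $P$ with $\operatorname{cond}(P)\le e^{n/L}/L$ has a better exponent for $\mathcal K$, however irregular its entries (Theorem 3.4). Some restriction on $\operatorname{cond}(P)$ is necessary (Example 3).

Theorems 3.1–3.3 also cover unequal orders and lengths. In that case the construction still improves on $P^{2,2}$, but we do not prove it optimal.

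The gain comes from the flip. If $P$ has symbol $h_+$ on one half of the grid and $h_-$ on the other, the flipped matrix is in effect divided by $\sqrt{h_+h_-}$. A nonnegative trigonometric polynomial has zeros of even order only, but this geometric mean can have zeros of odd order. Thus $|\theta|^\alpha$ can be placed between orders $1$ and $2$ rather than between $0$ and $2$. The difficulty is to join the two halves without creating outliers.

Banded preconditioners for fractional diffusion were analysed in [3, 12]. Those papers estimate the condition number for particular choices and point out that a banded Toeplitz symbol cannot have a zero of fractional order. We know of no earlier lower bound for this problem that covers banded matrices without Toeplitz structure. Dense preconditioners, such as those in [2, 9, 13], are not subject to our bounds and can give mesh-independent convergence. Our proofs use the familiar view of a preconditioner as a choice of norms [10]. Using different trial and test norms is the Petrov–Galerkin idea [1], applied to fractional equations in [8].

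Section 2 collects notation and tools. Section 3 contains the theorems, Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation

Vectors are indexed by $\Omega=\prod_j\{1,\dots,n_j\}$ and extended by zero to $\mathbb Z^d$. We put $N=|\Omega|$, $T=T_{\mathbf n}(f)$ and $Y=Y_{\mathbf n}$, so that $(Yu)(x)=u(\mathbf n+\mathbf 1-x)$. A matrix $P$ is *$b$-banded*, $b\ge1$, if $P_{xy}=0$ whenever $|x-y|_\infty>b$. It is *centrosymmetric* if $YPY=P$. Every real symmetric multilevel Toeplitz matrix is centrosymmetric.

We write $\|u\|_P^2=u^*Pu$ and $\hat u(\theta)=\sum_xu(x)e^{\mathrm i\langle x,\theta\rangle}$. Integrals over $[-\pi,\pi]^d$ use normalized measure, and functions on this cube are extended periodically. Such a function acts on $\ell^2(\mathbb Z^d)$ by multiplying $\hat u$, and $T$ is the compression of $f$ to $\Omega$.

The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and the $\alpha_j$. In Subsection 3.4 they may also depend on $b$.

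### 2.2. The generating function

Put

$$
\Phi(\theta)=1+\sum_j\tau_j|\theta_j|^{\alpha_j},\qquad \|u\|_E^2=\int\Phi\,|\hat u|^2 .
$$

**Lemma 2.1.** *We have $\operatorname{Re}f\asymp|f|\asymp\Phi$. The derivative $f_\alpha'$ is Hölder continuous with exponent $\alpha-1$ and vanishes at $0$. Moreover $f_\alpha(\xi)=\sum_{k\ge-1}t_ke^{\mathrm ik\xi}$, where*

$$
\sum_kt_k=\sum_kkt_k=0,\qquad -t_k\asymp k^{-1-\alpha}\quad(k\ge2).
$$

*Proof.* For $0<\xi\le\pi$ put $\varphi=\pi-\xi$ and $a=\alpha/2$. Then

$$
f_\alpha(\xi)=\big(2\sin\tfrac\xi2\big)^\alpha\big[ae^{\mathrm i(1-a)\varphi}-(1-a)e^{-\mathrm ia\varphi}\big].
$$

The bracket has modulus at most $1$. Since $\cos a\varphi\le\cos(1-a)\varphi$, its real part is at least $(\alpha-1)\cos((1-a)\pi)>0$. Negative $\xi$ follow by conjugation. The other claims follow from (1.1), because the coefficient of $z^k$ in $(1-z)^\alpha$ is positive and of order $k^{-1-\alpha}$ for $k\ge2$. ∎

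### 2.3. The preconditioned spectrum

Let $P$ be SPD and put $Q=YPY$. The matrix $P^{-1}YT$ is similar to the symmetric matrix

$$
P^{-1/2}YTP^{-1/2}=Y\,Q^{-1/2}TP^{-1/2}.
$$

Hence $\mathcal K(P)=M/m$, where

$$
M=\max|\langle Tu,v\rangle|,\qquad \frac1m=\|P^{1/2}T^{-1}Q^{1/2}\|=\max|\langle T^{-1}Qv,Pu\rangle|, \tag{2.1}
$$

and both maxima are over $\|u\|_P=\|v\|_Q=1$.

Let $\operatorname{it}(P)$ be the least number of preconditioned MINRES steps that halves the $P^{-1}$-norm of every initial residual. By [7], this is the least degree of a polynomial $r$ with $r(0)=1$ and $|r|\le\frac12$ on the spectrum. Chebyshev polynomials in $\lambda^2$ give $\operatorname{it}(P)\lesssim\mathcal K(P)$.

### 2.4. Two lemmas on trigonometric polynomials

Fix a smooth even function $\chi_0$ that equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. For $r\ge1$ let $V_r(\eta)=\sum_k\chi_0(k/r)e^{\mathrm ik\eta}$. Poisson summation gives

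$$
\int(1+r|\eta|)^6\,|V_r^{(k)}(\eta)|\,d\eta\lesssim r^k,\qquad 0\le k\le4. \tag{2.2}
$$

The first lemma measures how well a polynomial can follow a fractional power.

**Lemma 2.2.** *Let $k\in\{0,2\}$, $k<\gamma<k+2$ and $L\ge b\ge1$. Let $p$ be an even trigonometric polynomial of degree at most $2b$ with*

$$
K^{-1}(1+L|\xi|)^\gamma\le p(\xi)\le(1+L|\xi|)^\gamma\qquad(|\xi|\le\pi).
$$

*Then $K\gtrsim(L/b)^{(\gamma-k)(k+2-\gamma)/2}$.*

*Proof.* Put $\Lambda=L/b$. Since $p=p*V_{16b}$, (2.2) gives $|p^{(k+2)}(\xi)|\lesssim b^{k+2}\Lambda^\gamma$ for $|\xi|\le1/b$. So for $|y|\le\Lambda$, the function $p(y/L)$ is an even polynomial in $y$ of degree at most $k$, plus $O(\Lambda^{\gamma-k-2}y^{k+2})$. Evaluation at $y=0$ and $y=1$ shows that the coefficients of this polynomial are $O(1)$. At $y=\Lambda^{(k+2-\gamma)/2}\in[1,\Lambda]$ we obtain $K^{-1}y^\gamma\le p(y/L)\lesssim y^k$. ∎

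The second lemma provides an approximate inverse of $f$ with short range.

**Lemma 2.3.** *Let $1\le\lambda\le\min_j\tau_j$ and $r_j=(\tau_j/\lambda)^{1/\alpha_j}$. There is a trigonometric polynomial $G_\lambda$, of degree at most $r_j/4$ in $\theta_j$, such that*

$$
|G_\lambda|\lesssim\frac1{\Phi+\lambda},\qquad |1-fG_\lambda|\lesssim\frac\lambda{\Phi+\lambda}.
$$

*Proof.* Let $\sigma=1/(f+\lambda)$, $V(\eta)=\prod_jV_{r_j}(\eta_j)$ and $G_\lambda=\sigma*V$. Fix $\theta$ and put

$$
\Lambda=\Phi(\theta)+\lambda,\qquad [\eta]=1+\sum_jr_j|\eta_j|,\qquad D=f(\theta)-f(\theta-\eta).
$$

By Lemma 2.1,

$$
D=\sum_j\eta_j\partial_jf(\theta)+O(\lambda[\eta]^2),\qquad
\frac{|\partial_jf(\theta)|}{r_j}\lesssim\Lambda^{1-1/\alpha_j}\lambda^{1/\alpha_j}\le(\lambda\Lambda)^{1/2}.
$$

Thus $|D|^2\lesssim\lambda\Lambda[\eta]^4$. Also $|\sigma(\theta-\eta)|\lesssim[\eta]^2/\Lambda$, because $\Lambda\lesssim\Phi(\theta-\eta)+\lambda[\eta]^2$. Now integrate the identity

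$$
\sigma(\theta-\eta)=\sigma(\theta)+\sigma(\theta)^2D+\sigma(\theta)^2D^2\sigma(\theta-\eta)
$$

against $V$. The term linear in $\eta$ drops out since $V$ is even, and (2.2) gives $|G_\lambda-\sigma|\lesssim\lambda/\Lambda^2$. Both claims follow, as $1-f\sigma=\lambda\sigma$. ∎

### 2.5. GLT sequences

A GLT sequence has a symbol $h(y,\theta)$ defined on $[0,1]^d\times[-\pi,\pi]^d$. We use the following facts from [6].

- **(G1)** GLT sequences and their symbols are compatible with sums, products, adjoints, continuous functions of Hermitian sequences, and inverses when the symbol is nonzero a.e.
- **(G2)** Toeplitz sequences $T_{\mathbf n}(g)$ have symbol $g(\theta)$. Diagonal sampling matrices $D_{\mathbf n}(a)$, with $a$ continuous a.e., have symbol $a(y)$. The sequences with symbol $0$ are the zero-distributed ones.
- **(G3)** A sequence is GLT with symbol $h$ exactly when it is a limit, in the sense of approximating classes of sequences, of finite sums of products $D_{\mathbf n}(a)T_{\mathbf n}(g)$, with $a$ continuous, whose symbols tend to $h$ in measure.
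- **(G4)** The singular values are distributed as $|h|$. For Hermitian sequences the eigenvalues are distributed as $h$. In particular, the normalized traces of a uniformly bounded GLT sequence tend to the mean of $h$.

## 3. Main results

### 3.1. Centrosymmetric preconditioners

**Theorem 3.1.** *Assume $L_j\le n_j$ for all $j$. Every centrosymmetric $b$-banded SPD matrix $P$ satisfies*

$$
\mathcal K(P)\gtrsim\max_j\,(L_j/b)^{\alpha_j(2-\alpha_j)/2}.
$$

*Proof.* Let $H$ be the symmetric part of $T$. By Lemma 2.1, $u^*Hu\asymp\|u\|_E^2$, and $T=H^{1/2}(I+S)H^{1/2}$ with $S$ skew-symmetric and $\|S\|\lesssim1$. The symmetric part of $T^{-1}$ is therefore at least a constant times $H^{-1}$. Since $Q=P$, (2.1) gives $H\preceq MP$ and $H^{-1}\preceq Cm^{-1}P^{-1}$. Hence

$$
M^{-1}\|u\|_E^2\lesssim u^*Pu\lesssim m^{-1}\|u\|_E^2 . \tag{3.1}
$$

Let $u_0$ be the unit vector proportional to $\prod_j\sin(\pi x_j/(n_j+1))$ on $\Omega$. Then $\int\theta_j^2|\hat u_0|^2\lesssim n_j^{-2}$, so Hölder's inequality gives $\|u_0\|_E\asymp1$.

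Fix $j$ and let $u_\xi(x)=e^{\mathrm i\xi x_j}u_0(x)$. Since $\hat u_\xi$ is a translate of $\hat u_0$ and $\Phi(\theta+\eta)\lesssim\Phi(\theta)+\Phi(\eta)$, we have $\|u_\xi\|_E^2\asymp(1+L_j|\xi|)^{\alpha_j}$. On the other hand, $u_\xi^*Pu_\xi$ is an even trigonometric polynomial in $\xi$ of degree at most $b$. If $L_j\ge b$, apply (3.1) and Lemma 2.2 with $k=0$ and $\gamma=\alpha_j$. If $L_j<b$, the bound is trivial. ∎

### 3.2. A preconditioner that breaks the symmetry

Number the levels so that $\alpha_1=\min_j\alpha_j$, and choose a parameter

$$
1\le\omega\le\omega_*:=\min_jL_j^{2-\alpha_j}.
$$

Let $\bar n=(n_1+1)/2$. For $x\in\mathbb Z^d$ define the distances

$$
\delta_1(x)=\min\{x_1,\;n_1+1-x_1,\;|x_1-\bar n|\}_+,\qquad
\delta_j(x)=\min\{x_j,\;n_j+1-x_j\}_+\quad(j\ge2).
$$

Let $\rho(x)$ be the point of $[1,\omega]$ nearest to $\omega\min_j(\delta_j(x)/L_j)^{\alpha_j/\alpha_1}$. With $\varepsilon=(\alpha_1-1)/2$, put

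$$
W=\rho\min\{\rho,\omega/\rho\}^\varepsilon,\qquad w=W^{\operatorname{sign}(x_1-\bar n)},\qquad \mu=\omega/W .
$$

Note that $W$ increases with $\rho$ and that $\rho\le W\le\omega$.

Let $\nabla u(x)$ be the vector of the $2d$ numbers $(\tau_j/2)^{1/2}(u(x\pm e_j)-u(x))$. We define $P_\omega$ by

$$
u^*P_\omega u=\sum_{x\in\mathbb Z^d}\big(w(x)|\nabla u(x)|^2+\mu(x)|u(x)|^2\big). \tag{3.2}
$$

Thus $P_1=P^{2,2}$, and every $P_\omega$ has the same $(2d+1)$-point pattern. Away from the boundary and the midplane, $P_\omega$ is $P^{2,2}$ with the diffusion coefficients multiplied by $\omega$ on one half of the grid and divided by $\omega$ on the other. The matrix $YP_\omega Y$ is given by (3.2) with $1/w$ in place of $w$. Also $\operatorname{cond}(P_\omega)\lesssim\omega\max_j\tau_j$.

**Theorem 3.2.** *For every $\mathbf n$ and every $\omega\in[1,\omega_*]$,*

$$
\mathcal K(P_\omega)\lesssim\max_j\,(\tau_j/\omega)^{1-\alpha_j/2}.
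$$

*In particular, $\mathcal K(P^{2,2})\lesssim\max_jL_j^{\alpha_j(2-\alpha_j)/2}$. If $\alpha_j=\alpha$ and $L_j=L$ for all $j$, then*

$$
\mathcal K(P_{\omega_*})\lesssim L^{(\alpha-1)(2-\alpha)}.
$$

*Proof.* Put $\ell_j=(\tau_j/\omega)^{1/2}$. The condition $\omega\le\omega_*$ gives $1\le\ell_j\le L_j/\omega$, and hence

$$
\rho(x)\le\max\{1,\delta_j(x)/\ell_j\}^{\alpha_j/\alpha_1}\quad\text{for every }j. \tag{3.3}
$$

The weights vary slowly, in the sense that

$$
\rho(y)\asymp\rho(x),\quad w(y)\asymp w(x)\qquad\text{if }|x_j-y_j|\le\max\{\delta_j(x)/2,\,4\ell_j\}\text{ for all }j. \tag{3.4}
$$

Indeed, by (3.3), $\rho$ is unchanged when each $\delta_j$ is replaced by $\max\{\delta_j,\ell_j\}$, and these quantities change by bounded factors. If $x$ and $y$ lie on different sides of the midplane, then $\delta_1\le4\ell_1$ at both points, so $W\asymp1$ at both.

Let $P=P_\omega$ and $\|u\|_P=\|v\|_Q=1$. We bound the two quantities in (2.1).

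*Step 1: $M\lesssim\max_j\ell_j^{2-\alpha_j}$.* Since $\mu\ge1$, we have $|\langle u,v\rangle|\le1$. Fix $j$, omit it from $\alpha_j,\tau_j,\ell_j$, and let $Su(x)=u(x-e_j)$. By (3.2),

$$
\|w^{1/2}(S^{\pm1}-I)u\|\lesssim\tau^{-1/2},\qquad\|W^{-1/2}u\|\le\ell\tau^{-1/2},
$$

and the same holds for $v$ with $1/w$ in place of $w$. By Lemma 2.1,

$$
f_\alpha(\theta_j)=\sum_{k\le\ell}t_k\big(S^k-I-k(S-I)\big)-\Big(\sum_{k>\ell}kt_k\Big)(S-I)+\sum_{k>\ell}t_k(S^k-I). \tag{3.5}
$$

We show that each of the three parts, multiplied by $\tau$, contributes $O(\ell^{2-\alpha})$ to $\langle Tu,v\rangle$.

For $k\le\ell$, the operator $S^k-I-k(S-I)$ is a sum of at most $k^2$ terms $(S-I)^2S^i$ with $|i|\le\ell$. Moving one difference onto $v$ and using (3.4) gives $\tau|\langle(S-I)^2S^iu,v\rangle|\lesssim1$. The first part therefore contributes $O(\sum_{k\le\ell}k^2|t_k|)=O(\ell^{2-\alpha})$.

For the second part it suffices to show that $\tau|\langle(S-I)u,v\rangle|\lesssim\ell$. Let $\chi(x_1)$ be $0$ for $x_1\le\bar n-\ell_1$, $1$ for $x_1\ge\bar n+\ell_1$, and linear in between. Write

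$$
\langle(S-I)u,v\rangle=\langle(S-I)u,\chi v\rangle+\langle u,(S^{-1}-I)((1-\chi)v)\rangle .
$$

Where $\chi\ne0$ we have $w=W$, so the first term is $O(\ell/\tau)$. Where $\chi\ne1$ we have $w=1/W$, so the part of the second term in which the difference falls on $v$ is also $O(\ell/\tau)$. The difference of $\chi$ vanishes unless $j=1$. In that case it is at most $1/\ell$ and is supported where $W\asymp1$, which again gives $O(\ell/\tau)$.

For the third part let $k>\ell$ and $\beta=(1+\varepsilon)\alpha/\alpha_1$, so that $1<\beta<\alpha$. Let $Z_0=\{\delta_j\le2k\}$. Divide its complement into $Z_+$, where $x_1\ge\bar n$, and $Z_-$, where $x_1<\bar n$. Split $\sum_x(u(x-ke_j)-u(x))\overline{v(x)}$ accordingly.

- On $Z_+$, telescoping and (3.4) give $O(k\ell/\tau)$.
- On $Z_0$, both $x$ and $x-ke_j$ have $\delta_j\le3k$. There $W\le\rho^{1+\varepsilon}\lesssim(k/\ell)^\beta$ by (3.3), which gives $O(\ell^2(k/\ell)^\beta/\tau)$.
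- The sum over $Z_-$ equals $\sum_{y\in Z_-}u(y)\overline{(v(y+ke_j)-v(y))}$ plus terms $\pm u(y)\overline{v(y+ke_j)}$ in which exactly one of $y$, $y+ke_j$ lies in $Z_-$. The first sum is estimated as on $Z_+$. In the other terms the remaining point lies in $Z_0$, so they are estimated as on $Z_0$.

Hence $\tau|\langle(S^k-I)u,v\rangle|\lesssim\ell^2(k/\ell)^\beta$. Summing against $|t_k|\lesssim k^{-1-\alpha}$ gives $O(\ell^{2-\alpha})$.

*Step 2: $\|\mu^{1/2}z\|\lesssim\|z\|_E$ for every $z$ supported in $\Omega$.* On $\Omega$, the function $\mu$ is the maximum of the $2d+1$ functions obtained by using the distance to one face, or to the midplane, alone. We treat these separately.

The Cauchy–Schwarz inequality in $\theta_1$ gives, for every $k$,

$$
\sum_{x_1=k}|z(x)|^2\le\|z\|_E^2\int\frac{d\xi}{1+\tau_1|\xi|^{\alpha_1}}\lesssim\frac{\|z\|_E^2}{L_1}.
$$

The midplane function equals $1$ when $|x_1-\bar n|\ge L_1$. Its sum over the other values of $x_1$ is $O(\omega+L_1+L_1\int_1^\omega d\rho/W)=O(L_1)$. This settles the midplane.

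For the face $x_j=0$, on which $z$ vanishes, the same inequality gives

$$
\sum_{x_j=k}|z(x)|^2\le\|z\|_E^2\int\frac{|e^{\mathrm ik\xi}-1|^2}{\tau_j|\xi|^{\alpha_j}}\,d\xi\lesssim\frac1k\Big(\frac k{L_j}\Big)^{\alpha_j}\|z\|_E^2 .
$$

The face function is at most $(L_j/k)^{\alpha_j/\alpha_1}$ for $k\le L_j$, and equals $1$ beyond. Since $\alpha_1>1$, the resulting sum over $k\le L_j$ is $O(\|z\|_E^2)$. The opposite faces are treated in the same way.

*Step 3: local solutions.* For $g,g'\in\ell^2(\mathbb Z^d)$ put

$$
\mathcal B(g,g')=\langle T^{-1}1_\Omega g,1_\Omega g'\rangle,\qquad
\|g\|_*=\sup\{|\langle g,z\rangle|:\operatorname{supp}z\subset\Omega,\ \|z\|_E\le1\}.
$$

Since $\operatorname{Re}f\asymp\Phi$, we have $|\mathcal B(g,g')|\lesssim\|g\|_*\|g'\|_*$. If $z$ is supported in $\Omega$, then $\mathcal B(fz,g')=\langle z,g'\rangle$ and $\mathcal B(g,\bar fz)=\langle g,z\rangle$.

The squared modulus of the multiplier of $\nabla$ is at most $\Theta=\sum_j\tau_j\theta_j^2$. With $\nu=2/\alpha_1-1\in(0,1)$, the condition $\omega\le\omega_*$ gives

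$$
\Theta\lesssim\Phi,\qquad\Theta\lesssim\omega^{-1}\Phi^{1+\nu}. \tag{3.6}
$$

Let $\gamma=w^{-1}\nabla v$ and $\gamma'=w\nabla u$, so that $\|w^{1/2}\gamma\|\le1$ and $\|w^{-1/2}\gamma'\|\le1$. For $0\le i\le\log_2\omega$, let $\gamma_i,\gamma_i'$ be their restrictions to the shell $\Sigma_i=\{2^i\le\rho<2^{i+1}\}$. On $\Omega$ we have $Qv=\sum_ig_i$ and $Pu=\sum_ig_i'$, where

$$
g_0=\mu v+\nabla^*\gamma_0,\qquad g_0'=\mu u+\nabla^*\gamma_0',\qquad g_i=\nabla^*\gamma_i,\qquad g_i'=\nabla^*\gamma_i'\quad(i\ge1).
$$

Step 2 and (3.6) give $\|g_0\|_*+\|g_0'\|_*\lesssim1$.

For $i\ge1$ put $\lambda_i=(\omega/2^i)^{\alpha_1}$ and $c_i=(2^i/\omega)^{\varepsilon/2}$, so that $\sum_ic_i\lesssim1$. On $\Sigma_i$ we have $W\le\omega(\rho/\omega)^{1-\varepsilon}\lesssim\omega\lambda_i^{-\nu}c_i^2$. The same quantity bounds $\|\gamma_i\|^2$ and $\|\gamma_i'\|^2$, and (3.6) yields

$$
\int\frac1\Phi\Big(\frac{\lambda_i}\Phi\Big)^\nu\big(|\hat g_i|^2+|\hat g_i'|^2\big)\lesssim c_i^2. \tag{3.7}
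$$

Apply Lemma 2.3 with $\lambda=\lambda_i$. Its radii $r_j=L_j(2^i/\omega)^{\alpha_1/\alpha_j}$ satisfy $r_j\ge\sqrt2$, and $\delta_j\ge r_j>r_j/4+1$ on $\Sigma_i$. Hence

$$
z_i=G_{\lambda_i}g_i,\qquad z_i'=\overline{G_{\lambda_i}}\,g_i'
$$

are supported in $\Omega$. By (3.4), these vectors and their gradients are supported in a set $\Sigma_i^+$ on which $\rho\asymp2^i$. The sets $\Sigma_i^+$ have bounded overlap.

Put $s_i=g_i-fz_i$ and $s_i'=g_i'-\bar fz_i'$. We use Lemma 2.3, (3.7) and the inequality $y^a\le1+y$, valid for $y\ge0$ and $0\le a\le1$. They give

$$
\|s_i\|_*+\|s_i'\|_*\lesssim c_i,\qquad\|z_i\|\lesssim c_i\lambda_i^{-1/2}. \tag{3.8}
$$

For $1\le k\le i$ we have $\lambda_k\ge\lambda_i$, so they also give

$$
|\langle s_i,z_k'\rangle|\lesssim c_ic_k\sup_\theta\frac{\lambda_i}{\Phi+\lambda_i}\Big(\frac\Phi{\lambda_i}\Big)^{\nu/2}\Big(\frac\Phi{\lambda_k}\Big)^{\nu/2}\le c_ic_k. \tag{3.9}
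$$

On $\Sigma_i^+$ we have $\mu\le\omega/\rho\lesssim\lambda_i$. Moreover $\nabla G_{\lambda_i}\nabla^*$ is uniformly bounded on $\ell^2$ by (3.6). Apply this operator separately to the parts of $\gamma_i$ on the two sides of the midplane. By (3.4), $w$ is constant up to a bounded factor on the support of each part and of its image. We conclude that

$$
\|\mu^{1/2}z_i\|\lesssim c_i,\qquad\|w^{1/2}\nabla z_i\|\lesssim\|w^{1/2}\gamma_i\|. \tag{3.10}
$$

*Step 4: $m\gtrsim1$.* For $i\ge1$,

$$
\sum_{k=0}^i\mathcal B(g_i,g_k')=\langle z_i,\mu u\rangle+\Big\langle\nabla z_i,\sum_{k=0}^i\gamma_k'\Big\rangle+\mathcal B(s_i,g_0')+\sum_{k=1}^i\big(\langle s_i,z_k'\rangle+\mathcal B(s_i,s_k')\big).
$$

By (3.8)–(3.10), this is

$$
O\big(c_i+\|w^{1/2}\gamma_i\|\,\|1_{\Sigma_i^+}w^{-1/2}\gamma'\|\big).
$$

The sum over $i$ is $O(1)$ by Cauchy–Schwarz and bounded overlap. The terms with $k>i$ are bounded in the same way, after exchanging $(T,w,u,v)$ with $(T^T,1/w,v,u)$. Finally $|\mathcal B(g_0,g_0')|\lesssim1$. Thus $|\langle T^{-1}Qv,Pu\rangle|\lesssim1$, and the theorem follows from (2.1) and Step 1. ∎

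### 3.3. Lower bounds for GLT sequences

We now work in the asymptotic framework of [11], but allow the symbol of the preconditioner to depend on position.

**Theorem 3.3.** *Fix the $\tau_j$ and let $\mathbf n\to\infty$. Let $\{P_{\mathbf n}\}$ be a uniformly bounded GLT sequence of $b$-banded SPD matrices whose symbol $h$ is nonzero a.e. Then*

$$
\liminf\operatorname{it}(P_{\mathbf n})\gtrsim\max_j\,(L_j/b)^{(\alpha_j-1)(2-\alpha_j)}.
$$

*If $h(\mathbf 1-y,\theta)=h(y,\theta)$ a.e., in particular if $h$ depends on $\theta$ alone, then*

$$
\liminf\operatorname{it}(P_{\mathbf n})\gtrsim\max_j\,(L_j/b)^{\alpha_j(2-\alpha_j)/2}.
$$

*The same bounds hold for $\mathcal K(P_{\mathbf n})$.*

*Proof.* For real continuous $a$, the trace of $D_{\mathbf n}(a)T_{\mathbf n}(e^{-\mathrm i\langle k,\theta\rangle})P_{\mathbf n}$ is real, and it vanishes if $|k|_\infty>b$. By (G4), for a.e. $y$ the function $h(y,\cdot)$ is therefore an even nonnegative trigonometric polynomial of degree at most $b$ in each variable.

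Conjugation by $Y$ replaces the symbol $a(y)g(\theta)$ by $a(\mathbf 1-y)g(-\theta)$. By (G3), $Q_{\mathbf n}=YP_{\mathbf n}Y$ has symbol $h(\mathbf 1-y,\theta)$. So $B=Q_{\mathbf n}^{-1/2}TP_{\mathbf n}^{-1/2}$ is a GLT sequence with singular values distributed as

$$
\sigma(y,\theta)=\frac{|f(\theta)|}{\sqrt{h(y,\theta)\,h(\mathbf 1-y,\theta)}}.
$$

We claim that the eigenvalues of the symmetric matrix $YB$ are distributed as $\pm\sigma$. Since $\sigma>0$ a.e., it suffices to show that $\operatorname{tr}F(YB)=o(N)$ when $F(\lambda)=\lambda F_1(\lambda^2)$ with $F_1$ continuous and compactly supported.

Here $F(YB)=YX$, where $X=BF_1(B^*B)$ is a bounded GLT sequence. Let $Z=\operatorname{diag}(\operatorname{sign}(x_1-\bar n))$. Then $ZXZ-X$ is bounded and zero-distributed, $ZY=-YZ$, and $I-Z^2$ has rank $o(N)$. Hence

$$
\operatorname{tr}YX=\operatorname{tr}YZXZ+o(N)=-\operatorname{tr}YX+o(N),
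$$

which proves the claim.

By Fubini's theorem and continuity in $\theta$, for a.e. $y$ all finite values of $\sigma(y,\cdot)$ lie in the essential range of $\sigma$. These values form an interval. If it is bounded, apply Lemma 2.2 to $h(y,\xi e_j)h(\mathbf 1-y,\xi e_j)$ with $k=2$ and $\gamma=2\alpha_j$. In the symmetric case apply it instead to $h(y,\xi e_j)$ with $k=0$ and $\gamma=\alpha_j$. Whether or not the interval is bounded, it contains an interval $[m_0,Km_0]$, with $m_0>0$ and $K$ at least a constant times the asserted bound.

Suppose that $\operatorname{it}(P_{\mathbf n})\le k$ along a subsequence. Every point of $\pm[m_0,Km_0]$ is a limit of eigenvalues. If $K>1$, a further subsequence of the residual polynomials therefore converges to a polynomial $r$ of degree at most $k$, with $r(0)=1$ and $|r|\le\frac12$ on both intervals. Chebyshev's extremal inequality for the even part of $r$ gives

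$$
2\le\Big(\frac{K+1}{K-1}\Big)^{k/2},
$$

so $k\ge(K-1)\log2$. Since also $k\ge1$, we obtain $k\gtrsim K$. The last assertion follows from $\operatorname{it}(P)\lesssim\mathcal K(P)$. ∎

For fixed $\tau_j$, the matrices $P_\omega$ form a bounded GLT sequence with symbol

$$
1+\omega^{\operatorname{sign}(y_1-1/2)}\sum_j\tau_j(2-2\cos\theta_j),
$$

because the transition layers affect $o(N)$ rows. For equal orders and lengths and fixed $b$, the two bounds of Theorem 3.3 are thus attained by $P_{\omega_*}$ and $P^{2,2}$ respectively.

### 3.4. Arbitrary banded preconditioners in one level

Theorem 3.3 says nothing about entries that oscillate on the scale of the mesh, or on many scales at once. For $d=1$ we show that such entries do not help.

**Theorem 3.4.** *Let $d=1$, and let $P$ be a $b$-banded SPD matrix with $\operatorname{cond}(P)\le e^{n/L}/L$. Then*

$$
\mathcal K(P)\ge c(\alpha,b)\,L^{(\alpha-1)(2-\alpha)},\qquad c(\alpha,b)>0.
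$$

Since $\operatorname{cond}(P_{\omega_*})\lesssim L^2$, the matrix $P_{\omega_*}$ belongs to this class once $n\ge CL\log(2L)$. The bound is then sharp.

We may assume that $L$ is large. Divide $T$ by $\tau$, so that $T=sI+T_n(f_\alpha)$ with $s=L^{-\alpha}$, and scale $P$ so that $m=1$. Cholesky factorization gives $P=\sum_xp_xp_x^T$ and $Q=\sum_xq_xq_x^T$, with $p_x,q_x$ supported in $[x,x+b]$. By (2.1),

$$
\big\|[\,p_x^TT^{-1}q_y\,]_{x,y}\big\|=1. \tag{3.11}
$$

With $\Delta$ the forward difference, write $p_x^Tu=\sum_{j=0}^bp_{x,j}\Delta^ju(x)$, so that $\sum_jp_{x,j}^2\asymp\|p_x\|^2$. Define $q_{x,j}$ likewise. For an interval $I$ and a scale $R$, put

$$
A_R(I)=\sum_{x\in I}\sum_{j=0}^bp_{x,j}^2R^{-2j},\qquad B_R(I)=\sum_{x\in I}\sum_{j=0}^bq_{x,j}^2R^{-2j}.
$$

Suppose that $3$ divides $K$ and $K$ divides $R$. Cut $\{1,\dots,n\}$ into consecutive *cells* $C_1,C_2,\dots$ of length $R$, discarding any remainder, and cut each cell into $K$ equal *blocks*. Let $A_i$ be the $(K/3)$-th largest value of $A_R$ on the blocks of $C_i$, and define $B_i$ likewise.

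**Lemma 3.5.** *There are $K$ and $R_0\ge1$, depending only on $\alpha$ and $b$, such that*

$$
A_{i+2}B_i\lesssim R^{2-2\alpha}
$$

*for all $i$ and all multiples $R$ of $K$ with $R_0\le R\le L/R_0$.*

*Proof.* We first describe $T^{-1}$ below the diagonal. Let

$$
E(z)=\Big(\frac\alpha2+\frac{2-\alpha}2z\Big)(1-z)^\alpha,\qquad\psi(z)=\frac z{E(z)-sz}=\sum_{k\ge1}\psi_kz^k,
$$

and let $\Psi=[\psi_{x-y}]$ be the associated strictly lower triangular matrix. The matrix $T$ is lower Hessenberg and is generated by $-1/\psi$. Hence $T\Psi=-I+e_n\zeta^T$ for some vector $\zeta$, and

$$
T^{-1}g=-\Psi g\quad\text{whenever }\zeta^Tg=0. \tag{3.12}
$$

For $0\le j\le2b$ and small $sk^\alpha$ we have

$$
[z^k]\,(1-z)^j\psi(z)=k^{\alpha-1-j}\Big(\frac1{\Gamma(\alpha-j)}+O(k^{-1}+sk^\alpha)\Big). \tag{3.13}
$$

To see this, use Cauchy's formula on the contour of [5]. It consists of an arc of $|z-1|=1/k$, two segments leaving the unit disc, and an arc of a fixed circle about $0$ of radius between $1$ and $\alpha/(2-\alpha)$. On and inside this contour $|E(z)|\gtrsim k^{-\alpha}$. So $\psi$ is holomorphic there, and

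$$
\psi(z)=(1-z)^{-\alpha}\big(1+O(|1-z|)+O(s|1-z|^{-\alpha})\big).
$$

Each error term $O(|1-z|^\beta)$ contributes $O(k^{-\beta-1})$ to the coefficient, which gives (3.13).

Next we prove a nondegeneracy property of the limiting kernel $(t-y)^{\alpha-1}$. Call $k$ points *separated* if their mutual distances are at least $1/(6k)$. Take separated points $y_1,\dots,y_{2b+2}\in[0,1]$ and vectors $\eta_l\in\mathbb R^{b+1}$ with $|\eta_l|_\infty=1$. Put

$$
F_l(t)=\sum_{j=0}^b\eta_{lj}\,\partial_y^j(t-y)^{\alpha-1}\big|_{y=y_l}.
$$

Each $F_l$ has a branch point at $y_l$, so these functions are linearly independent. For $1\le l\le b+1$, let $\tilde F_l$ be a combination of $F_{2l-1}$ and $F_{2l}$ with a unit coefficient vector. The Wronskian of the $\tilde F_l$ is not identically zero.

These Wronskians form a compact family of holomorphic functions on $\operatorname{Re}t>1$. By Hurwitz's theorem, there is $k_0=k_0(\alpha,b)$ such that each has fewer than $k_0$ zeros in $[2,3]$. By compactness again, there is $c_0>0$ such that

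$$
\max_{a,l}\Big|\sum_{j=0}^b\gamma_{aj}\tilde F_l^{(j)}(\xi_a)\Big|\ge c_0 \tag{3.14}
$$

for all separated $\xi_1,\dots,\xi_{k_0}\in[2,3]$ and all vectors $\gamma_a$ with $|\gamma_a|_\infty=1$.

Now rescale $C_i$ to $[0,1]$ and $C_{i+2}$ to $[2,3]$. If $K$ is large, we can choose $k_0$ blocks of $C_{i+2}$ with $A_R\ge A_{i+2}$ whose left endpoints $\xi_a$ are separated. On the $a$-th block, let $j_0$ maximize $\Sigma_j=\sum_xp_{x,j}^2R^{-2j}$, and put

$$
c_x=p_{x,j_0}R^{-j_0}/\Sigma_{j_0},\qquad g_a'=\sum_xc_xp_x,\qquad\gamma_{aj}=\sum_xc_xp_{x,j}R^{-j}.
$$

Then $\|c\|^2\le(b+1)/A_{i+2}$, $\sum_x|c_xp_{x,j}|R^{-j}\le1$ and $|\gamma_a|_\infty=1$.

In the same way choose $2b+2$ blocks of $C_i$, and obtain combinations $g_l$ of the $q_y$ together with vectors $\eta_l$. Combine $g_{2l-1}$ and $g_{2l}$, with a unit coefficient vector, into $\tilde g_l$ with $\zeta^T\tilde g_l=0$. By (3.13),

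$$
\Gamma(\alpha)R^{1-\alpha}\,g_a'^{\,T}\Psi\tilde g_l=\sum_j\gamma_{aj}\tilde F_l^{(j)}(\xi_a)+O(1/K+1/R_0).
$$

By (3.11) and (3.12), the left side is $O(R^{1-\alpha}(A_{i+2}B_i)^{-1/2})$. For large $K$ and $R_0$, the lemma follows from (3.14). ∎

*Proof of Theorem 3.4.* We apply the lemma at the largest and smallest scales, and then test $M$ at the intermediate scale $\ell=\lceil L^{\alpha-1}\rceil$.

*The largest scale.* Let $R$ be the largest multiple of $K$ not exceeding $L/R_0$. The numbers $\|p_x\|^2$ lie between the extreme eigenvalues of $P$. So any two of the $A_i$ have ratio $O(L^{2b}\operatorname{cond}P)=O(e^{2bn/L})$. There are $\gtrsim n/L\ge\log L$ cells, and hence $A_i\lesssim A_{i+2}$ for some $i$.

Some block $I$ of that cell has both $A_R(I)\le A_i$ and $B_R(I)\le B_i$. By Lemma 3.5,

$$
|I|\asymp L,\qquad A_R(I)B_R(I)\lesssim\ell^{-2}. \tag{3.15}
$$

Cut $I$ into consecutive intervals $J_1,\dots,J_\nu$ of length $\ell$, discarding any remainder, so that $\nu\asymp L/\ell$. For such an interval $J$, let $J^\circ$ be $J$ without its first $b+1$ points. Put

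$$
\mathcal E_P(J)=\min\Big\{u^TPu:\ u\ge0,\ \operatorname{supp}u\subset J^\circ,\ \sum_xu(x)=\ell\Big\},
$$

and define $\mathcal E_Q(J)$ likewise.

*The smallest scale.* Apply Lemma 3.5 again, now with a constant cell length for which the blocks have at least $b+1$ points. Consider the indices $i$ with $C_i,C_{i+2}\subset J^\circ$, and let $\tilde a$ be a median of the corresponding values $A_{i+2}$. At least half of these indices have $A_{i+2}\le\tilde a$, and at least half have $B_i\lesssim1/\tilde a$.

In each cell of the first kind, take the last point of a block with $A_R\le\tilde a$. This gives points $z_1<\dots<z_{3k}$ in $J^\circ$, with $k\asymp\ell$, such that $\|p_x\|^2\lesssim\tilde a$ whenever $[x,x+b]$ contains one of them.

*The intermediate scale.* Put $a_j=\sum_{x\in J}p_{x,j}^2$ for $j=0,1$. Consider three nonnegative vectors, each bounded by $1$ and with sum $\asymp\ell$.

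- The indicator of $\{z_1,\dots,z_{3k}\}$ has $u^TPu\lesssim\ell\tilde a$.
- The average over $1\le i\le k$ of the indicators of $[z_i,z_{i+k}]$ is constant between the points $z_i$ and has jumps $O(1/\ell)$. So $u^TPu\lesssim a_0+\tilde a\ell^{-1}$.
- The average over $1\le i\le k$ of the unit hat functions with nodes $z_i,z_{i+k},z_{i+2k}$ is affine between the points $z_i$, with $|\Delta u|\lesssim\ell^{-1}$ and $|\Delta^2u|\lesssim\ell^{-2}$. So $u^TPu\lesssim a_0+a_1\ell^{-2}+\tilde a\ell^{-3}$.

Set $a_2=\infty$. Taking the best of the three vectors, and arguing in the same way for $Q$ with the corresponding sums $a_j'$, we obtain

$$
\mathcal E_P(J)\lesssim\sum_{j=0}^2\min\{a_j,\ell\tilde a\}\,\ell^{-2j},\qquad
\mathcal E_Q(J)\lesssim\sum_{j'=0}^2\min\{a'_{j'},\ell/\tilde a\}\,\ell^{-2j'}.
$$

In the product, the terms with $j+j'\ge2$ are at most $\ell^{-2}$. The terms with $j+j'\le1$ are $O(\nu^2A_R(J)B_R(J))$, where $R$ is again the largest scale. By (3.15),

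$$
\mathcal E_P(J_i)\,\mathcal E_Q(J_i)\lesssim X_i^2\ell^{-2},\qquad
X_i=1+\nu\frac{A_R(J_i)}{A_R(I)}+\nu\frac{B_R(J_i)}{B_R(I)}. \tag{3.16}
$$

The mean of the $X_i$ is at most $3$, so $\prod_iX_i\le3^\nu$. Testing with constant vectors and using (3.15) also gives $\mathcal E_P(J_1)\mathcal E_Q(J_\nu)\lesssim L^{4b}\ell^{-2}$.

Finally, let $u$ and $v$ be minimizers for $\mathcal E_P(J_i)$ and $\mathcal E_Q(J_{i+1})$. By Lemma 2.1, the entries of $T$ that couple their supports are all negative and have modulus $\gtrsim\ell^{-1-\alpha}$. So $|v^TTu|\gtrsim\ell^{1-\alpha}$, and (2.1) gives

$$
\ell^{2-2\alpha}\lesssim M^2\,\mathcal E_P(J_i)\,\mathcal E_Q(J_{i+1}),\qquad1\le i<\nu .
$$

Multiply these inequalities, use (3.16) for $1<i<\nu$, and take the $(\nu-1)$-th root. The result is

$$
\ell^{4-2\alpha}\lesssim M^2L^{4b/(\nu-1)}.
$$

Since $\nu\asymp L^{2-\alpha}$, the last factor is bounded. Hence $\mathcal K(P)=M\gtrsim\ell^{2-\alpha}$. ∎

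## 4. Examples

The figures in this section follow from the theorems. They are orders of growth, not measured iteration counts.

**Example 1.** For equal orders and lengths, the exponents of $L$ are as follows.

| $\alpha$ | 1.1 | 1.2 | 1.5 | 1.8 |
|---|---|---|---|---|
| best centrosymmetric banded, attained by $P^{2,2}$ | 0.495 | 0.48 | 0.375 | 0.18 |
| $P_{\omega_*}$ | 0.09 | 0.16 | 0.25 | 0.16 |

**Example 2.** Take the orders $1.8$ and $1.6$ of [11, Example 2], on an $n\times n$ grid with time step of order $1/n$. The two values of $\tau_j$ are then of orders $n^{0.8}$ and $n^{0.6}$. Theorems 3.1 and 3.2 give $\mathcal K(P^{2,2})\asymp n^{3/25}$.

No centrosymmetric matrix of fixed bandwidth has a smaller order, and this includes the second banded preconditioner of [11]. On the other hand $\omega_*\asymp n^{4/45}$, and the five-point matrix $P_{\omega_*}$ has $\mathcal K\lesssim n^{23/225}$. The gain is small here because both orders are close to $2$.

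**Example 3.** The hypothesis on $\operatorname{cond}(P)$ in Theorem 3.4 cannot be omitted. For $d=1$ and $n=2k$, we show that the infimum of $\mathcal K(P)$ over tridiagonal SPD matrices is $1$.

The matrix $T_k(f)$ is lower Hessenberg with positive definite symmetric part. It therefore has an LU factorization whose upper factor $U_k$ is unit bidiagonal. Put

$$
U=U_k\oplus I_k,\qquad X=YU^{-T}YTU^{-1}.
$$

Since $Y_kT_k(f)Y_k=T_k(f)^T$, the matrix $X$ is lower triangular except for its $(k,k+1)$ entry. Let $X_0$ consist of its diagonal and its central $2\times2$ block, so that $\det X_0=\det T\ne0$. For $\eta>0$ let

$$
D=\operatorname{diag}(\eta^{1-k},\dots,\eta^{-1},1,1,\eta,\dots,\eta^{k-1}).
$$

As $\eta\to0$, the symmetric matrix $D^{-1}U^{-T}YTU^{-1}D^{-1}=YDXD^{-1}$ tends to $YX_0$. The matrix $P=U^TD(X_0^TX_0)^{1/2}DU$ is tridiagonal and SPD, and the eigenvalues of $P^{-1}YT$ tend to $\pm1$. For $k>1$ this preconditioner becomes arbitrarily ill conditioned.

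## 5. Conclusions

For the flipped fractional diffusion matrices (1.1) with $1\le L_j\le n_j$, the preconditioner $P^{2,2}$ used in [11] is optimal, up to a constant, among centrosymmetric SPD matrices of fixed bandwidth. It is not optimal among matrices with its own sparsity pattern. For equal orders and lengths, breaking the flip symmetry lowers the exponent of $L$ from $\alpha(2-\alpha)/2$ to $(\alpha-1)(2-\alpha)$. The latter cannot be lowered further within the GLT class of Theorem 3.3 or, in one level, under the conditioning hypothesis of Theorem 3.4.

Two questions remain open. We have not determined the optimal exponent for non-centrosymmetric preconditioners when the levels have different orders or lengths. For $d\ge2$, we do not know whether banded matrices with rapidly oscillating entries can beat the exponent $(\alpha-1)(2-\alpha)$.

## References

1. I. Babuška, *Error-bounds for finite element method*, Numer. Math., 16 (1971).
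2. N. Barakitis, S.-E. Ekström, and P. Vassalos, *Preconditioners for fractional diffusion equations based on the spectral symbol*, arXiv:1912.13304.
3. M. Donatelli, M. Mazza, and S. Serra-Capizzano, *Spectral analysis and structure preserving preconditioners for fractional diffusion equations*, J. Comput. Phys., 307 (2016).
4. P. Ferrari, I. Furci, and S. Serra-Capizzano, *Multilevel symmetrized Toeplitz structures and spectral distribution results for the related matrix-sequences*, arXiv:2011.10835.
5. P. Flajolet and A. Odlyzko, *Singularity analysis of generating functions*, SIAM J. Discrete Math., 3 (1990).
6. C. Garoni and S. Serra-Capizzano, *Generalized Locally Toeplitz Sequences: Theory and Applications*, Vol. II, Springer, 2018.
7. A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994).
8. B. Jin, R. Lazarov, and Z. Zhou, *A Petrov–Galerkin finite element method for fractional convection-diffusion equations*, SIAM J. Numer. Anal., 54 (2016).
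9. C. Li and S. Hon, *Multilevel Tau preconditioners for symmetrized multilevel Toeplitz systems with applications to solving space fractional diffusion equations*, arXiv:2407.19386.
10. K.-A. Mardal and R. Winther, *Preconditioning discretizations of systems of partial differential equations*, Numer. Linear Algebra Appl., 18 (2011).
11. M. Mazza and J. Pestana, *The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings*, arXiv:2011.08372.
12. H. Moghaderi, M. Dehghan, M. Donatelli, and M. Mazza, *Spectral analysis and multigrid preconditioners for two-dimensional space-fractional diffusion equations*, J. Comput. Phys., 350 (2017).
13. J. Pestana, *Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 40 (2019).
14. J. Pestana and A. J. Wathen, *A preconditioned MINRES method for nonsymmetric Toeplitz matrices*, SIAM J. Matrix Anal. Appl., 36 (2015).
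15. W. Tian, H. Zhou, and W. Deng, *A class of second order difference approximations for solving space fractional diffusion equations*, Math. Comp., 84 (2015).
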